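\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\qed}{\hspace*{\fill}$\Box$\smallskip}
\newenvironment{proof}{\noindent{\bf Proof:~~}}{\qed}

\newcommand{\ROG}{\mathit{ROG}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\FEW}{\mathit{FEW}}
\newcommand{\STAB}{\mathit{STABILIZE}}
\newcommand{\tp}{\mathit{top}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On Computing Good Equilibria in Combinatorial Auctions\\ with Submodular Bidders of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the computation of exact, no-overbidding, pure Nash equilibria of simultaneous second price auctions. We show that if the valuations are submodular polynomials of constant degree, then for every constant $\epsilon>0$ any allocation can be turned in polynomial time into an equilibrium that keeps a $1-\epsilon$ fraction of its welfare. The number of bidders and the coefficients are arbitrary. For this class we thus obtain equilibria with an approximation ratio of $\frac{e}{e-1}+\epsilon$, and for weighted vertex cover valuations a ratio of $\frac43+\epsilon$. The greedy algorithm with a random order cannot match the latter bound: for unweighted vertex cover valuations its worst case ratio is at least $\frac32$, and tends to $\frac32$ as the optimal welfare per item grows.
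\end{abstract}

\section{Introduction}

A combinatorial auction consists of a set $M$ of $m$ items and of $n$ bidders with valuations $v_i:2^M\rightarrow\mathbb R$. We write $v(j)$ for $v(\{j\})$ and $v(j|S)$ for the marginal value $v(S+j)-v(S)$. All valuations in this paper are monotone, satisfy $v(\emptyset)=0$, and are \emph{submodular}: $v(j|S)\geq v(j|T)$ whenever $S\subseteq T$. The \emph{welfare} of an allocation $S=(S_1,\ldots,S_n)$ is $W(S)=\sum_i v_i(S_i)$, and $\OPT$ is the largest possible welfare. Algorithms learn about the valuations through \emph{value queries}. The greedy algorithm of Lehmann, Lehmann, and Nisan \cite{LLN01} hands each item in turn to a bidder with the highest marginal value, and is a $2$ approximation. The best ratio attainable with polynomially many value queries is $\frac{e}{e-1}$ \cite{V08,MSV08}.

The greedy algorithm has a property that the optimal algorithm is not known to have. Suppose that the items are sold in simultaneous second price auctions. Christodoulou, Kov\'acs, and Schapira \cite{CKS08} observed that the greedy allocation, with the marginal values as bids, is a pure Nash equilibrium in which nobody overbids. They asked whether better equilibria can be found efficiently. More generally, we would like to know whether finding a good equilibrium is any harder than finding a good allocation.

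Two approaches to this question have been tried. Dobzinski and Mor \cite{DM15} proposed to run the greedy algorithm in a random order, and proved a ratio of $\frac74$ for vertex cover valuations. For general submodular valuations a random order guarantees a $0.5052$ fraction of the optimum \cite{KMZ15}, a bound later improved to $0.5096$ \cite{BFFG18}. Dobzinski, Fu, and Kleinberg \cite{DFK15} instead start from an arbitrary allocation and convert it to an equilibrium with no loss of welfare. Their conversion is polynomial if each item interests only a constant number of bidders, or if the bidders are budget additive. In general it is only pseudo-polynomial. Rounding the values does not close this gap, because an equilibrium of the rounded instance need not be an equilibrium of the original one. (For \emph{approximate} equilibria the ratio $\frac e{e-1}$ is known to be attainable \cite{AS15}.)

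We show that for a broad class of valuations the two tasks are essentially equally hard, with no restriction on the competition or on the size of the numbers. A valuation has \emph{degree at most $k$} if it is a polynomial of degree at most $k$ in the indicator variables of the items. Such valuations are also called $k$-wise dependent \cite{CSS05}.

\vspace{0.1in}\noindent\textbf{Theorem: } Suppose that all valuations are submodular and have degree at most $k$. Given an allocation $S$ and $0<\epsilon<1$, one can find an exact no-overbidding pure Nash equilibrium with welfare at least $(1-\epsilon)W(S)$, deterministically, using $poly(n)\cdot m^{O(k^2/\epsilon)}$ value queries and arithmetic operations.

\vspace{0.1in}\noindent Hence, for every fixed $k$, any ratio that can be achieved in polynomial time by an allocation can be achieved, up to $\epsilon$, by an equilibrium. In particular we get equilibria with a ratio of $\frac e{e-1}+\epsilon$. For weighted coverage valuations in which each element is covered by a constant number of items, the ratio is strictly better than $\frac e{e-1}$. For weighted vertex cover valuations it is $\frac43+\epsilon$. When the weights are polynomially bounded integers these ratios already follow from \cite{DFK15}; here the weights are arbitrary.

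The proof combines the two approaches. The analysis of \cite{DM15} counts how much the edges already taken by the algorithm lower the marginal values of other items. We turn this count into a parameter of a valuation, its \emph{overlap}, and show that it is bounded in terms of the degree. When the overlap is bounded, few items can lose much of their value to many bidders at once. An item with many serious competitors can therefore be set aside and allocated greedily at the very end. The other items have few serious competitors, and the procedure of \cite{DFK15} applies to them. Which competitors are serious depends on the equilibrium prices, so the split is found iteratively.

We also determine how far the first approach goes for the class for which it was proposed.

\vspace{0.1in}\noindent\textbf{Theorem: } For unweighted vertex cover valuations, the expected welfare of the random greedy algorithm is at least $\frac23\big(\OPT-\sqrt{m\cdot \OPT/2}\big)$. There are instances with $\OPT/m\rightarrow\infty$ in which it is at most $\left(\frac23+o(1)\right)\OPT$.

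\vspace{0.1in}\noindent Thus the ratio is exactly $\frac32$ in the limit of large $\OPT/m$. The bounds of \cite{DM15} were $\frac{240}{177}\approx1.356$ and $\frac74$.

We do not settle the question for all submodular valuations. The overlap can be as large as $m-1$, as it is for $v(S)=\min(|S|,1)$, and then our bound on the running time is exponential. Can an equilibrium with a ratio close to $\frac e{e-1}$ always be found with polynomially many value queries? We also do not know whether the loss of $\epsilon$ can be avoided for constant degree, or what the exact ratio of the random greedy algorithm is when $\OPT=O(m)$.

\section{Preliminaries}

In simultaneous second price auctions each bidder $i$ places a bid $b_i(j)\geq0$ on each item $j$. The item goes to a highest bidder, who pays the highest of the other bids. Ties are broken arbitrarily. The utility of a bidder is his value minus his payment. By an \emph{equilibrium} we mean a profile of bids in which no bidder can increase his utility by changing his bids in any way, and in which nobody overbids: $\sum_{j\in T}b_i(j)\leq v_i(T)$ for every $i$ and every $T\subseteq M$.

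An \emph{ordered allocation} of $U\subseteq M$ is a partition $(S_1,\ldots,S_n)$ of $U$ together with a linear order on each $S_i$. The \emph{price} $p_j$ of an item $j\in S_i$ is its marginal value to $i$ given the items that precede it in $S_i$. We write $p(T)=\sum_{j\in T}p_j$. By telescoping and by submodularity,
\begin{equation}\label{prices}
p(S_i)=v_i(S_i),\qquad p(T)\leq v_i(T)\ \text{ for } T\subseteq S_i,\qquad v_i(j|S_i-j)\leq p_j\ \text{ for } j\in S_i .
\end{equation}

\begin{definition}[stability]
Bidder $i$ \emph{objects} to an item $j\in U\setminus S_i$ if $v_i(j|S_i)>p_j$. An ordered allocation is \emph{stable} if no bidder objects to any item.
\end{definition}

A \emph{greedy step} takes an item $j\notin U$ and appends it to the bundle of a bidder that maximizes $v_i(j|S_i)$. The next claim is essentially from \cite{CKS08}.

\begin{claim}\label{basic}
A greedy step preserves stability. If $S$ is a stable ordered allocation of $M$, then the bids $b_i(j)=p_j$ for $j\in S_i$ and $b_i(j)=0$ for $j\notin S_i$ form an equilibrium with welfare at least $W(S)$.
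\end{claim}
\begin{proof}
A greedy step changes no existing price and increases no marginal value. Nobody objects to the new item, since its price is the highest marginal value.

For the second part, there is no overbidding by \eqref{prices} and monotonicity. However ties are broken, bidder $i$ pays nothing and wins all items of $S_i$ that have a positive price. By \eqref{prices} his value is at least $p(S_i)=v_i(S_i)$. If he deviates and wins $T$, his utility is at most
$$v_i(T)-p(T\setminus S_i)\leq v_i(S_i)+\sum_{j\in T\setminus S_i}\big(v_i(j|S_i)-p_j\big)\leq v_i(S_i).$$
\end{proof}

We use the following classes of valuations.

\begin{definition}[degree, coverage, vertex cover]
Let $A$ range over the nonempty sets of at most $k$ items. A valuation has \emph{degree at most $k$} if $v(S)=\sum_{A\subseteq S}c_A$ for some real numbers $c_A$. It is a \emph{coverage valuation of frequency $k$} if $v(S)=\sum_{A:A\cap S\neq\emptyset}w_A$ for some weights $w_A\geq0$. For $k=2$ we call it a \emph{weighted vertex cover valuation}. It is an \emph{unweighted vertex cover valuation} if $w$ is the indicator of the edge set of a simple graph on $M$.
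\end{definition}

\begin{definition}[overlap]
A valuation $v$ has \emph{overlap at most $d$} if for every $S\subseteq M$,
$$\sum_{j\notin S}\big(v(j)-v(j|S)\big)\leq d\cdot v(S).$$
\end{definition}

Every term in this sum is nonnegative, by submodularity.

\section{From an Allocation to an Equilibrium}

\subsection{Few Competitors: A Warm Up}

Suppose that each item $j$ has a \emph{menu} $C_j$ of bidders, and that only their objections count. An allocation \emph{respects} the menus if every item is held by a bidder in its menu. The following procedure is the TOP-STEAL procedure of \cite{DFK15}, restated for menus. We include the analysis for completeness. The input is an allocation $S$ of $U$ that respects the menus, and the output is an ordered allocation of $U$.

\subsubsection*{$\FEW(v,U,C,S)$}
\begin{enumerate}
\item If $U=\emptyset$, return the empty allocation.
\item For every $j\in U$, let $\tp(j)$ be a bidder $i\in C_j$ that maximizes $v_i(j)$.
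\item If no item $j$ is held by $\tp(j)$:
\begin{enumerate}
\item Replace $S$ by $\FEW(v,U,C',S)$, where $C'_j=C_j-\tp(j)$.
\item If there is no item $j$ to which $\tp(j)$ objects, return $S$. Otherwise, move one such item $j$ to $\tp(j)$.
\end{enumerate}
\item Choose an item $j$ that is held by $i=\tp(j)$. Delete $j$ from $U$ and from $S_i$, replace $v_i$ by $T\mapsto v_i(T+j)-v_i(j)$, and run $\FEW$ on the resulting instance with the menus $C$. Return its output, with $j$ inserted as the first item of bidder $i$.
\end{enumerate}

\begin{theorem}[\cite{DFK15}]\label{few}
Suppose that all menus have size at most $r$, where $r\geq1$. The output of $\FEW$ respects the menus and has welfare at least $W(S)$, and for every $j\in U$ no bidder in $C_j$ objects to $j$. The total number of calls is at most $(|U|+1)^r$.
\end{theorem}
\begin{proof}
We use induction on $|U|+\sum_{j\in U}|C_j|$. The call in Step 3(a) is legal, because $S$ respects $C'$. After it, the only bidder in $C_j$ who may object to $j$ is $\tp(j)$, so returning in Step 3(b) is correct. If instead an item $j$ is moved, then its new owner gains more than $p_j$, and by \eqref{prices} its old owner loses at most $p_j$. Hence the welfare increases.

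In Step 4 the new valuation is again monotone and submodular. Inserting $j$ first and restoring $v_i$ changes neither the prices nor the marginal values of the other items, and adds back the $v_i(j)$ that was subtracted from the welfare. The price of $j$ is $v_i(j)$. No bidder $i'\in C_j$ objects to it, since $v_{i'}(j|S_{i'})\leq v_{i'}(j)\leq v_i(j)$.

Let $N(u,r)$ be the largest number of calls for $u$ items. We have $N(0,r)=1$, and $N(u,1)=u+1$ because Step 3 is skipped when $r=1$. For $u\geq1$ and $r\geq2$, by induction,
$$N(u,r)\leq1+N(u,r-1)+N(u-1,r)\leq1+(u+1)^{r-1}+u^r\leq(u+1)^r.$$
\end{proof}

It is tempting to let $C_j$ consist of the few bidders with the largest $v_i(j)$ and stop there. However, the price of $j$ may end up far below all of these values, and then a bidder outside the menu may object. The key observation is that in this case $j$ contributes little to its owner compared with its value to many different bidders, so we can afford to postpone it.

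\subsection{The Main Result}

We prove the result for bounded overlap, and we allow some bidders whose valuations are arbitrary submodular functions.

\begin{theorem}\label{main}
Suppose that we are given a partition of the bidders into \emph{regular} and \emph{exceptional} ones. Each regular bidder has overlap at most $d$, and each item has positive value to at most $t$ exceptional bidders. Given an allocation $S^0$ and an integer $K\geq1$, one can deterministically find an equilibrium with welfare at least
$$\frac K{K+d}\cdot W(S^0),$$
using $poly(n,m)\cdot(m+1)^{K+t}$ value queries and arithmetic operations.
\end{theorem}
\begin{proof}
By monotonicity we may assume that $S^0$ allocates all items. For each item $j$, sort the regular bidders in nonincreasing order of $v_i(j)$. The menu $C_j$ consists of the first $K$ of them, and of the exceptional bidders with $v_i(j)>0$. The \emph{threshold} $\theta_j$ is the value of $j$ to the regular bidder in position $K+1$. If there are at most $K$ regular bidders, all of them are in $C_j$ and $\theta_j=0$. In either case $|C_j|\leq K+t$, and
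\begin{equation}\label{outside}
v_i(j)\leq\theta_j\quad\text{for every } i\notin C_j .
\end{equation}
The algorithm maintains a set $Z$ of postponed items and an allocation $S$ of $M\setminus Z$.

\medskip\noindent$\STAB(v,S^0,K)$
\begin{enumerate}
\item Let $Z$ be the set of items $j$ whose owner in $S^0$ is not in $C_j$. Obtain $S$ from $S^0$ by deleting these items.
\item Replace $S$ by $\FEW(v,M\setminus Z,C,S)$.
\item If some item $j\notin Z$ has $p_j<\theta_j$, delete one such item from $S$, add it to $Z$, and go to Step 2.
\item Allocate the items of $Z$ by greedy steps, in any order, and return the result.
\end{enumerate}

The set $Z$ only grows, so Step 2 is executed at most $m+1$ times. Its input always respects the menus. The bound on the running time therefore follows from Theorem \ref{few}.

Let $S^*$ be the ordered allocation at the beginning of Step 4, let $F$ be the output, and let $\theta(Z)=\sum_{j\in Z}\theta_j$. We need three claims, whose proofs follow below. The first says that the bidders outside the menus cause no trouble.

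\begin{claim}\label{STABLE}
$F$ is stable.
\end{claim}

The second says that postponing an item costs at most its threshold.

\begin{claim}\label{LOSS}
$W(S^*)\geq W(S^0)-\theta(Z)$.
\end{claim}

The third says that the greedy steps win back nearly all of this cost. Only here do we use the bound on the overlap.

\begin{claim}\label{GAIN}
$W(F)-W(S^*)\geq\theta(Z)-\frac dK\cdot W(F)$.
\end{claim}

Adding the last two claims gives $\left(1+\frac dK\right)W(F)\geq W(S^0)$. By Claims \ref{STABLE} and \ref{basic}, the prices of $F$ define an equilibrium with welfare at least $W(F)$.
\end{proof}

\subsubsection*{Proof of Claim \ref{STABLE}}
Consider $S^*$ and an item $j\notin Z$. By Theorem \ref{few}, no bidder in $C_j$ objects to $j$. Since the algorithm passed Step 3, we have $p_j\geq\theta_j$. Thus, by \eqref{outside}, every bidder $i\notin C_j$ has
$$v_i(j|S^*_i)\leq v_i(j)\leq\theta_j\leq p_j .$$
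Hence $S^*$ is stable, and by Claim \ref{basic} so is $F$.

\subsubsection*{Proof of Claim \ref{LOSS}}
Start from $S=S^0$ and $Z=\emptyset$, and make the deletions of Step 1 one at a time. We show that $W(S)+\theta(Z)$ never decreases. Deleting $j$ from $S_i$ lowers $W(S)$ by $v_i(j|S_i-j)$ and raises $\theta(Z)$ by $\theta_j$. In Step 1 we have $v_i(j|S_i-j)\leq v_i(j)\leq\theta_j$, by \eqref{outside}. In Step 3 we have $v_i(j|S_i-j)\leq p_j<\theta_j$, by \eqref{prices}. Step 2 does not lower $W(S)$, by Theorem \ref{few}.

\subsubsection*{Proof of Claim \ref{GAIN}}
Let $p$ be the prices of $F$. The items of $Z$ were appended at the ends of the bundles, so $W(F)-W(S^*)=p(Z)$. For each item $j$ let
$$D_j=\sum_{i\text{ regular}:\ j\notin F_i}\big(v_i(j)-v_i(j|F_i)\big).$$
We first show that
\begin{equation}\label{each}
p_j\geq\theta_j-\frac{D_j}K .
\end{equation}
This is clear if $\theta_j=0$. Otherwise there are $K+1$ regular bidders with $v_i(j)\geq\theta_j$, and we can choose $K$ of them who do not hold $j$ in $F$. Since $F$ is stable, each chosen bidder satisfies
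$$p_j\geq v_i(j|F_i)\geq\theta_j-\big(v_i(j)-v_i(j|F_i)\big).$$
Averaging these $K$ inequalities gives \eqref{each}, because the other terms of $D_j$ are nonnegative.

Now we count by bidders instead of by items:
$$\sum_{j\in Z}D_j\leq\sum_{i\text{ regular}}\ \sum_{j\notin F_i}\big(v_i(j)-v_i(j|F_i)\big)\leq d\sum_{i\text{ regular}}v_i(F_i)\leq d\cdot W(F).$$
Summing \eqref{each} over $Z$ completes the proof.

\subsection{Valuations of Bounded Degree}

It remains to bound the overlap. For coverage valuations this is a direct count. In general the coefficients $c_A$ have both signs, and we use instead the symmetrization argument with which Nisan and Szegedy \cite{NS94} bound sensitivity by degree. It relies on Markov's inequality: a real polynomial $Q$ of degree at most $r$ satisfies $\max_{[-1,1]}|Q'|\leq r^2\max_{[-1,1]}|Q|$.

\begin{claim}\label{degree}
A coverage valuation of frequency $k$ has overlap at most $k-1$. A submodular valuation of degree at most $k$ has overlap at most $(k-1)^2$.
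\end{claim}
\begin{proof}
For a coverage valuation, $v(j)-v(j|S)$ is the weight of the sets $A$ that contain $j$ and meet $S$. A set that meets $S$ has at most $k-1$ items outside $S$, and the total weight of such sets is $v(S)$.

For the second part, fix $S$. For $X\subseteq M\setminus S$ let $h(X)=v(S\cup X)-v(X)$. By monotonicity and submodularity, $0\leq h(X)\leq v(S)$. Only monomials that meet $S$ survive in the difference, so $h$ has degree at most $k-1$ in the indicators of $X$. Let $P(x)$ be the expectation of $h(X)$ when each item outside $S$ is put in $X$ independently with probability $x$. Then $P$ is a polynomial of degree at most $k-1$ that maps $[0,1]$ into $[0,v(S)]$. Applying Markov's inequality to $Q(y)=P\big(\frac{1+y}2\big)-\frac{v(S)}2$ gives $|P'(0)|\leq(k-1)^2v(S)$. Finally,
$$-P'(0)=\sum_{j\notin S}\big(h(\emptyset)-h(\{j\})\big)=\sum_{j\notin S}\big(v(j)-v(j|S)\big).$$
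\end{proof}

The first theorem of the introduction now follows from Theorem \ref{main}, with all bidders regular and $K=\lceil k^2/\epsilon\rceil$.

\begin{corollary}
Fix $k\geq2$ and $\epsilon>0$. The following can be found in polynomial time with value queries.
\begin{itemize}
\item For submodular valuations of degree at most $k$: a random profile of bids that is always an equilibrium, and whose expected welfare is at least $\left(1-\frac1e-\epsilon\right)\OPT$.
\item For coverage valuations of frequency $k$ with rational weights, deterministically: an equilibrium with welfare at least $\big(1-(1-\frac1k)^k-\epsilon\big)\OPT$. For weighted vertex cover valuations this is $\left(\frac34-\epsilon\right)\OPT$.
\end{itemize}
\end{corollary}
\begin{proof}
By Theorem \ref{main} and Claim \ref{degree} it suffices to find a good allocation. For the first part we use the algorithm of \cite{V08}, whose expected welfare is at least $\left(1-\frac1e-\frac\epsilon2\right)\OPT$ for all submodular valuations.

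The second part uses standard rounding \cite{GW94,AS04}. The weights $w_{i,A}$ of bidder $i$ are recovered from the identities $v_i(M)-v_i(M\setminus T)=\sum_{A\subseteq T}w_{i,A}$, by induction on $|T|\leq k$. We maximize $\sum_{i,A}w_{i,A}z_{i,A}$ subject to $x\geq0$, $\sum_ix_{ij}=1$, and $0\leq z_{i,A}\leq\min\big(1,\sum_{j\in A}x_{ij}\big)$. The value of this linear program is at least $\OPT$. If each item $j$ independently goes to bidder $i$ with probability $x_{ij}$, then the bundle of $i$ meets $A$ with probability at least
$$1-\left(1-\tfrac{z_{i,A}}k\right)^k\geq\left(1-\left(1-\tfrac1k\right)^k\right)z_{i,A}.$$
The method of conditional expectations removes the randomness.
\end{proof}

\section{The Asymptotic Ratio of the Random Greedy Algorithm}

In this section $v_i$ is the unweighted vertex cover valuation of a simple graph $G_i$ on $M$. Thus, for $u\notin S$, the marginal value $v_i(u|S)$ is the number of neighbours of $u$ in $G_i$ that are not in $S$. Each item $j$ draws an independent arrival time $\tau_j$, uniform in $[0,1]$, and the items are allocated by greedy steps in order of arrival. We denote the resulting welfare by $\ROG$. Ties may be broken by any rule that depends only on the instance and on the sequence of items that have arrived so far. If the rule uses independent coins, we condition on them.

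\subsection{A Lower Bound}

\begin{claim}
There are instances with $\OPT/m\rightarrow\infty$ in which $E[\ROG]\leq\left(\frac23+o(1)\right)\OPT$ for every tie-breaking rule.
\end{claim}
\begin{proof}
Let $r$ be large, and set $h=\lceil r^{5/6}\rceil$, $\Delta=r^{2/3}$, and $t^*=1-3\Delta/h=1-o(1)$. The items form four sets, with $|A|=|B|=r$, $|C|=r+h$, and $|D|=r-1$.
\begin{itemize}
\item $G_1$ is the complete bipartite graph between $A$ and $B$.
\item $G_2$ is the complete bipartite graph between $B$ and $C$.
\item For each $a\in A$ there is a \emph{star bidder}, whose graph joins $a$ to all of $D$.
\end{itemize}
Giving $B$ to bidder $1$, $C$ to bidder $2$, and each $a\in A$ to its star bidder covers all edges. Hence $\OPT=(3+o(1))r^2$, while $m=O(r)$.

By the Dvoretzky--Kiefer--Wolfowitz inequality, the following holds with probability $1-o(1)$: for every $X\in\{A,B,C\}$ and every $t\in[0,1]$, the number of items of $X$ that arrive after time $t$ is within $\Delta$ of $(1-t)|X|$. Assume this event. We show by induction that up to time $t^*$ all items of $A$ go to bidder $1$, and all items of $B\cup C$ go to bidder $2$. Consider an item that arrives at time $t\leq t^*$.
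\begin{itemize}
\item An item of $A$ has marginal value $r$ for bidder $1$, and at most $r-1$ for everyone else.
\item An item of $B$ has marginal value at most $(1-t)r+\Delta$ for bidder $1$, at least $(1-t)(r+h)-\Delta\geq(1-t)r+2\Delta$ for bidder $2$, and $0$ for the star bidders.
\item An item of $C$ has marginal value at least $(1-t)r-\Delta>0$ for bidder $2$, and $0$ for everyone else.
\end{itemize}
This completes the induction. Only $o(r)$ items of $A$ arrive after $t^*$, and each item of $D$ adds at most $1$, so the star bidders get $o(r^2)$ in total. Bidders $1$ and $2$ get at most $r^2+r(r+h)=(2+o(1))r^2$. The complementary event adds $o(\OPT)$ to the expectation.
\end{proof}

\subsection{The Upper Bound}

We compare the gain from an item with its time-averaged marginal value to two kinds of bidders: its owner in the optimum, and the bidders who would have received it had it arrived at some other time.

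\begin{theorem}
For unweighted vertex cover valuations, $E[\ROG]\geq\frac23\big(\OPT-\sqrt{m\cdot \OPT/2}\big)$.
\end{theorem}
\begin{proof}
Fix an optimal allocation of all items, and let $O(u)$ be the owner of $u$ in it. Let $S_i^{-u}(t)$ be the bundle of bidder $i$ just before time $t$ in the run from which $u$ is omitted. Let $A_u(s)$ be the bidder who would get $u$ if $\tau_u$ were $s$. Neither depends on $\tau_u$. Define
$$\mu_i(u)=\int_0^1v_i\big(u|S_i^{-u}(t)\big)\,dt,\qquad Z_i(u)=\int_0^1(1-s)\,\one[A_u(s)=i]\,ds .$$
Given the other arrival times, the expected gain from $u$ is $\int_0^1\max_iv_i(u|S_i^{-u}(t))\,dt\geq\max_i\mu_i(u)$. Since $Z_i(u)\geq0$ and $\sum_iZ_i(u)=\frac12$,
\begin{equation}\label{compare}
\frac32E[\ROG]\geq\sum_uE\Big[\mu_{O(u)}(u)+\sum_iZ_i(u)\mu_i(u)\Big].
\end{equation}

Let $Y_i(j,u)$ be $1-\tau_j$ if $j$ goes to $i$ in the run without $u$, and $0$ otherwise. Then $\mu_i(u)=\sum_j\big(1-Y_i(j,u)\big)$, where $j$ ranges over the neighbours of $u$ in $G_i$. This splits the right-hand side of \eqref{compare} into nonnegative terms, each of which belongs to one edge of one graph.

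Call an edge of $G_i$ \emph{optimal} if it has an endpoint $j$ with $O(j)=i$. Fix one such endpoint as its \emph{head}, and call the other endpoint $u$ its \emph{tail}. Over all the graphs there are exactly $\OPT$ optimal edges. Each of them contributes to \eqref{compare} at least the expectation of
$$\big(1-Y_i(u,j)\big)+Z_i(u)\big(1-Y_i(j,u)\big)+Z_i(j)\big(1-Y_i(u,j)\big).$$
Since $Z_i(u)\leq\frac12$ and $1-Y_i(u,j)\geq\tau_u$, this is at least $1+R_e$, where $e$ denotes the edge and
$$R_e=\big(Z_i(u)-Y_i(u,j)\big)+\big(\tau_uZ_i(j)-\tfrac12Y_i(j,u)\big).$$
The expectation of $R_e$ would be zero if the choice of bidder for each endpoint were independent of the arrival time of the other endpoint. The next claim, proved below, bounds the effect of the dependence.

\begin{claim}\label{BIAS}
$\sum_{e\text{ optimal}}E[R_e]\geq-\sqrt{m\cdot \OPT/2}$.
\end{claim}

Together with \eqref{compare} it gives $\frac32E[\ROG]\geq \OPT-\sqrt{m\cdot \OPT/2}$.
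\end{proof}

\subsubsection*{Proof of Claim \ref{BIAS}}
Given all times except $\tau_u$, item $u$ arrives after $j$ with probability $1-\tau_j$. In that case omitting $u$ does not affect who gets $j$. Therefore, for any two distinct items $j$ and $u$,
$$E[Y_i(j,u)]=\Pr[\tau_u>\tau_j\text{ and $j$ goes to $i$}]=\int_0^1E\big[\one[A_j(s)=i]\cdot\one[\tau_u>s]\big]\,ds .$$
Let $\phi_s(\tau)=1-s-\one[\tau>s]$ and $\psi_s(\tau)=(1-s)\tau-\frac12\one[\tau>s]$. For an optimal edge $e$ of $G_i$ with head $j$ and tail $u$ we get
$$E[R_e]=\int_0^1E\Big[\one[A_u(s)=i]\,\phi_s(\tau_j)+\one[A_j(s)=i]\,\psi_s(\tau_u)\Big]\,ds .$$
For uniform $\tau$, both $\phi_s(\tau)$ and $\psi_s(\tau)$ have mean zero. Each takes values in an interval of length $1$, and so has variance at most $\frac14$.

We now group the terms by the item whose choice appears in them. For an item $x$, let $X_{x,i}(s)$ be the sum, over the optimal edges $\{x,y\}$ of $G_i$, of $\phi_s(\tau_y)$ if $x$ is the tail and of $\psi_s(\tau_y)$ if $x$ is the head. Then
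$$\sum_{e\text{ optimal}}E[R_e]=\sum_x\int_0^1E\big[X_{x,A_x(s)}(s)\big]\,ds .$$
The summands of $X_{x,i}(s)$ are independent, because $G_i$ is simple. Let $d_x$ be the number of optimal edges that contain $x$, over all the graphs. However $A_x(s)$ depends on the arrival times,
$$E\big|X_{x,A_x(s)}(s)\big|\leq\Big(\sum_iE\big[X_{x,i}(s)^2\big]\Big)^{1/2}\leq\frac{\sqrt{d_x}}2 .$$
Finally, $\sum_xd_x=2\OPT$, so by the Cauchy--Schwarz inequality $\sum_x\frac12\sqrt{d_x}\leq\sqrt{m\cdot \OPT/2}$.

\end{document}
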